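# Mediated Trust with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vong (2025) shows that private mediation delivers a folk theorem between a long-lived seller and short-lived buyers. I ask how many hidden states the mediator needs in his model, if it can read the public record and tells the seller the state. Two states deliver the whole folk theorem, and one does not. The number of states does limit the speed of convergence. Let $H=1/(1-\delta)$ and fix $K$. If only one trade attains the Stackelberg payoff, every $K$-state equilibrium falls short of that payoff by at least $\exp(-H^{1-2^{1-K}+o(1)})$. If the lowest positive effort gives the buyer a positive payoff in that trade, as it always does with binary effort, then $K\ge4$ states reduce the loss to $\exp(-H^{1-2^{3-K}-o(1)})$. Under both conditions, the bounds match to within two states.

## 1 Introduction

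Future business is an imperfect incentive for a seller whose effort is hidden and whose customers are short-lived. Fudenberg and Levine (1994) show that the resulting loss survives however patient he is. Vong (2025) shows that a mediator can remove it, even when buyers see every past output. The mediator places the seller on a ladder of continuations, tells him his position, and conceals it from the buyers. Some concealment is necessary, because recursive mediation leaves a loss that does not vanish.

I study how much must be concealed. Vong's ladder grows without bound as the target payoff is approached, even with one trade and two efforts.[^1] His analysis thus compares a mediator that keeps no secret from one period to the next with one that keeps an arbitrarily elaborate secret. I consider the cases in between. The mediator may use the public record freely, but everything else it remembers must fit in one of $K$ states. As in Vong's construction, the seller is told the state. Hence $K$ bounds the number of continuations among which an arriving buyer is uncertain.

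My first result is that two states suffice for Vong's folk theorem, under exactly his assumptions. With one state, the loss without mediation returns. In the patient limit, the first hidden bit therefore provides all the gains from mediation.

My main results concern how far further states can reduce the loss. Write $H=1/(1-\delta)$ for the seller's horizon and $\ell_K(\delta)$ for his least loss, relative to the Stackelberg payoff, with $K$ states. Suppose that one trade alone attains this payoff, and that in this trade the lowest positive effort gives the buyer a positive payoff. Both conditions hold in the classic setting with one trade and two efforts. For every fixed $K\ge4$, I show that
$$
1-2^{3-K}\le\liminf_{\delta\to1}\frac{\log\log(1/\ell_K(\delta))}{\log H}
\le\limsup_{\delta\to1}\frac{\log\log(1/\ell_K(\delta))}{\log H}\le1-2^{1-K}. \tag{1}
$$
Four states make the loss vanish faster than every power of $1-\delta$. Yet no finite number of states exhausts the gains from memory, since three more states always give a strictly larger exponent. I do not determine the exact exponent for a given $K$.

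The two bounds reflect the same tension. Incentives keep producing hidden continuations in which the seller is owed less and less. A continuation that lies $d$ periods' worth of payoff below the Stackelberg level arises with probability at least about $e^{-d}$. Because buyers see the outputs, near-efficiency requires its probability to be at most about $e^{-d^2/H}$. A state with probability $e^{-S}$ can thus stand in for shortfalls up to about $\sqrt{HS}$, but no further. Iterating $S\mapsto\sqrt{HS}$ produces the scales $H^{1/2},H^{3/4},H^{7/8},\dots$. The lower bound shows that each scale needs its own state. The construction shows that, apart from a fixed overhead, one state per scale is enough.

**Related literature.** The closest work is Vong (2025), from which I take the model and two ideas: rewarding the seller with hidden low-effort continuations, and holding constant the buyer's belief about output. He gives neither a rate of convergence nor a bound on memory. His ladder has time-invariant transitions and strict incentives. My devices consult the public record and use indifference. They extend the method of promised utilities (Spear and Srivastava, 1987; Abreu, Pearce, and Stacchetti, 1990) by tracking the buyers' belief over promises.

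Hörner and Takahashi (2016) and Sugaya and Wolitzky (2025) obtain polynomial rates of convergence in other repeated games. Blanchard and Jaillet (2024) obtain a loss of at most $\exp(-c\sqrt H)$ in allocation problems without money when agents' values can tie. These papers do not restrict hidden memory.

The value of an external record to a finite memory is familiar from hypothesis testing, where time-varying machines can do what time-invariant ones cannot (Cover, 1969; Hellman and Cover, 1970). Hansen, Ibsen-Jensen, and Neyman (2025) study memory in zero-sum stochastic games. Ekmekci (2011) uses finitely many ratings to sustain reputation, relying on commitment types and a censored record. Finally, the lotteries in my second construction adapt a standard sampling idea, used in reservoir sampling (Vitter, 1985) and Monte Carlo roulette: keep one of several items at random and reweight it.

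[^1]: In that case, at $\varepsilon=0$, his recursion for the gaps between rungs is constant and never meets his stopping condition.

## 2 Efficiency with two states

The stage game is that of Vong (2025). A seller with discount factor $\delta$ meets a new buyer in each period $t=0,1,\dots$. A uniform public draw opens the period. The buyer then rejects, giving both players zero, or chooses one of finitely many trades $b$. The seller sees her choice and privately selects an effort $a\in\{0,\dots,\overline a\}$.

Output is good ($y=1$) with probability $p_{ab}\in(0,1)$ and bad ($y=0$) otherwise. This probability is strictly increasing and concave in $a$. The seller receives $u_{ab}=w_b-c_{ab}>0$, where $c_{0b}=0$ and $c_{ab}$ is strictly increasing and convex in $a$. The buyer's payoff depends on $(b,y)$ and is higher when output is good. Its expectation $v_{ab}$ satisfies $v_{0b}<0<v_{\overline ab}$. The public history $h_t$ lists the past draws, buyer actions, and outputs.

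Let $U$ and $V$ be the normalized discounted payoffs of the seller and the buyers. Define
$$
\mathcal F_b=\operatorname{co}\{(u_{ab},v_{ab}):0\le a\le\overline a\}\cap\mathbf R_+^2,
\qquad
\mathcal F=\operatorname{co}\Big(\{(0,0)\}\cup\bigcup_b\mathcal F_b\Big).
$$
Let $\overline U_b$ be the seller's highest payoff in $\mathcal F_b$. His Stackelberg payoff is $\overline U=\max_b\overline U_b$. A trade attaining this maximum is a *Stackelberg trade*.

A mediator commits to a device that sends private messages, from finite sets, to the seller and the current buyer after the public draw. It does not observe effort.

**Definition 1.** A device has *$K$ states* if it enters each period with a state $s_t\in\{1,\dots,K\}$ such that:

1. the distribution of the messages depends only on $h_t$, the current draw, and $s_t$;
2. the seller's message includes $s_t$;
3. the distribution of $s_{t+1}$ depends only on $h_{t+1}$, $s_t$, and the period-$t$ messages.

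The second requirement prevents the seller's beliefs from serving as additional memory. Since the public history is free, $K$ measures secrecy rather than computation.

A *communication equilibrium* is a device together with a Nash equilibrium of the game it induces. It is a *strong sequential communication equilibrium* (SSCE) if the strategies are sequentially rational under beliefs that are limits of those generated by completely mixed strategies, with the device held fixed (Gerardi and Myerson, 2007). My constructions are SSCEs. My lower bound covers all communication equilibria.

With one state, the seller's continuation payoff is a function of the public history. The recursive argument of Fudenberg and Levine (1994) then applies unchanged and bounds his payoff away from $\overline U$, uniformly in $\delta$; see Step 1 in the proof of Vong's Proposition 1. The number of states in the next result is therefore the least possible.

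**Theorem 1.** *Every point in the interior of $\mathcal F$ is the payoff vector of a two-state SSCE for all $\delta$ sufficiently close to one.*

I sketch the construction here. All proofs are in the appendices.

The two states carry promises that differ by an amount of order $H^{-1/2}$. Ordinarily, both promises rise after a good output and fall after a bad one, which gives the seller his incentives. He works slightly less in the upper state, so a good output makes that state less likely in the buyers' eyes. By the time the upper promise nears its ceiling, it is so unlikely that the seller can be paid through low effort without deterring trade. Occasional hidden transitions, and a small chance of permanent rejection, keep the two promises at a fixed distance. The public record thus does most of the work of the ladder.

## 3 The limits of finite memory

Let $\ell_K(\delta)$ be the infimum of $\overline U-U$ over $K$-state SSCEs.

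**Theorem 2.** *Suppose the Stackelberg trade is unique. For every $K\ge1$ there is a constant $C$ such that, for all $\delta$ sufficiently close to one, every $K$-state communication equilibrium satisfies*
$$
\overline U-U\ge\exp\!\big(-H^{1-2^{1-K}}(\log H)^C\big).
$$

Uniqueness is used to ensure that, near the Stackelberg payoff, the buyer's choice of trade reveals almost nothing about the state.

The proof first establishes the two probability estimates described in the Introduction. These show that each scale of promises must sometimes be occupied. The difficulty is to occupy all scales *at once*, because the mediator can use a public lottery to cancel a shortfall at one scale while magnifying a shortfall at another. I show that if it always avoids simultaneous occupation, then along some public history a weighted sum of shortfalls doubles repeatedly. Bounded payoffs rule this out.

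The next result shows that this bound is nearly attained.

**Theorem 3.** *Suppose $v_{1b}>0$ for some Stackelberg trade $b$. For every $K\ge4$ and $\eta>0$, and all $\delta$ sufficiently close to one,*
$$
\ell_K(\delta)\le\exp\!\big(-H^{1-2^{3-K}-\eta}\big).
$$

The hypothesis says that the Stackelberg payoff is attained by mixing shirking with the lowest positive effort. It is automatic with binary effort.

The construction uses a ladder of three rungs that slides with the outputs. When an outer rung becomes very unlikely, it leaves the ladder and a new rung is added at the other end. A fourth state collects the departing high rungs and honors their promises through shirking. Departing low rungs pass through the remaining $K-4$ states, becoming less likely at each stage. When two of them compete for one state, a public lottery forgives one and magnifies the shortfall of the other. A shortfall that survives all the stages is settled by permanent rejection, at a very small cost.

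Under the hypotheses of both theorems, (1) follows. In particular, fix $\gamma\in(0,1/2)$. A loss of at most $\exp(-H^{1-\gamma})$ for all large $H$ requires $K\ge\log_2(1/\gamma)+1$, and any $K>\log_2(1/\gamma)+3$ achieves it.

## 4 Concluding remarks

One hidden bit is enough for the limit payoffs of mediation in Vong's model. Under the stated conditions on the Stackelberg trade, the exponent of convergence with $K$ states falls short of one by an amount of order $2^{-K}$.

Two questions remain. The first is to close the gap of two states, and in particular to find the rates for $K=2$ and $K=3$. The second is whether Theorem 3 extends to Stackelberg mixtures that exclude shirking. In that case, paying the seller through shirking wastes surplus, so the treatment of high promises would have to change.

## Appendix A. Preliminaries: ledgers

Throughout the appendices, $H$ is large. The positive constants $c$ and $C$ may change between uses and do not depend on $H$ or on the history.

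Fix a trade $b$ and suppress its index. Fix two adjacent efforts with good-output probabilities $p_-<p_+$. Consider a mixture of them with good-output probability $\pi\in(p_-,p_+)$ and payoffs $(U^*,V^*)$, where $V^*\ge0$.

Rescale the seller's payoffs so that the two efforts differ in cost by $p_+-p_-$. Convexity of cost and concavity of probability imply that both efforts maximize $u_a+p_a$, with maximum $U^*+\pi$. Put
$$
\xi=y-\pi,\qquad\sigma^2=\pi(1-\pi),\qquad
\rho(L)=\max_a(u_a+Lp_a)-U^*-L\pi .
$$
Thus $\rho(1)=0$. For $L\in[0,1]$, call $(L,\beta)$ *admissible* if some mixture of maximizers of $u_a+Lp_a$ has good-output probability $\pi+\sigma^2\beta$. The likelihood ratio of the output under this mixture, relative to probability $\pi$, is $1+\beta\xi$.

**Lemma 1.** *Let $\overline\beta=\min\{\pi-p_-,p_+-\pi\}/\sigma^2$.*

1. *The pair $(1,\beta)$ is admissible whenever $|\beta|\le\overline\beta$.*
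2. *If $(L,\beta)$ is admissible and $L<1$, then $\sigma^2\beta\le p_--\pi$ and $\rho(L)\ge(1-L)(\pi-p_-)$.*
3. *For every $k>0$, some pair $(L,-L/k)$ with $L\in(0,1]$ is admissible.*

**Proof.** For part 1, mix the two given efforts. For part 2, write $u_a+Lp_a=(u_a+p_a)-(1-L)p_a$. The lower given effort strictly beats every higher effort, and evaluating at it gives the bound on $\rho$.

For part 3, the admissible values of $\beta+L/k$ form an interval that varies upper hemicontinuously with $L$. The interval is negative at $L=0$ and contains $1/k$ at $L=1$. It therefore contains zero for some $L>0$. ∎

Fix a small $\varepsilon>0$. I represent a promised payoff $W$ by its *position* $x=H(W-U^*+\varepsilon)$. Permanent rejection has position $x_\dagger=-H(U^*-\varepsilon)$.

A *ledger* is a finite list of atoms $(m_i,x_i)$ whose masses $m_i$ sum to one. It describes the public belief about the seller's promise. I use three operations on ledgers.

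- A *spread* replaces an atom by at most three atoms with the same total mass and mean. Atoms at the same position may be merged. Mass sent to $x_\dagger$ is *terminated*: it is removed, and the remaining masses are rescaled to sum to one.
- A *lottery* uses the public draw to replace each $x_i$ by a random position with expectation $x_i$. Masses do not change.
- A *trade step* assigns admissible pairs $(L_i,\beta_i)$ with $\sum_im_i\beta_i=0$. After the output, it sets
$$
m_i'=m_i(1+\beta_i\xi),\qquad\delta x_i'=x_i+L_i\xi-\rho(L_i)-\varepsilon. \tag{2}
$$

The second equation can be written as $x_i'=x_i+L_i\xi-\rho(L_i)-\varepsilon+x_i'/H$.

A *plan* starts from a ledger. In each period it applies a bounded number of spreads and lotteries, never terminating all the mass, and then a trade step. These choices may depend on the public history.

**Lemma 2.** *Suppose a plan has bounded positions and has at most $K$ atoms initially and after each trade step. Suppose that, in each trade step, the highest position after a bad output is at least the lowest position after a good one. Then there is a $K$-state SSCE whose seller payoff is $U^*-\varepsilon$ plus $1/H$ times the initial mean position. On its path, every trade is $b$ and has good-output probability $\pi$ given the buyer's information.*

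**Proof.** The state is the index of an atom. The device performs spreads by private randomization, and performs lotteries with independent components of the public draw.

If the seller's atom is terminated, the device recommends rejection. Otherwise it recommends $b$, tells the seller his current atom, and recommends an effort drawn from that atom's mixture. This atom's index becomes the next state. Once the public record contains a rejection or a trade other than $b$, the device recommends rejection forever. If a buyer chooses $b$ against a recommendation before that point, the next state is the lowest atom after a good output and the highest after a bad one. In every unrecommended trade, the seller is told to shirk.

By (2) and Bayes' rule, the ledger is the belief of a buyer who is told to trade. She obtains $V^*\ge0$ by obeying. In an unrecommended trade, a good output never raises the seller's continuation payoff, so shirking is optimal and the buyer's payoff is negative. Buyers therefore obey.

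At atom $i$, effort $a$ followed by the promised continuation has position
$$
u_a-U^*+\varepsilon+\delta\mathbf E_a[x_i']
=x_i+(u_a+L_ip_a)-\max_{a'}(u_{a'}+L_ip_{a'}).
$$
This is at most $x_i$, with equality for the recommended efforts. Spreads and lotteries preserve each atom's expected promise. Since promises are bounded, they are the seller's actual values, and obedience is optimal after every private history.

For consistency, perturb the strategies by vanishing uniform trembles. Given the draws, every public history consisting of trades $b$ has positive probability, so the limiting beliefs there are the ledgers. At other histories, incentives do not depend on beliefs. ∎

In both constructions below, a trade step moves each position by $O(1)$, while the range of positions tends to infinity with $H$. The condition on highest and lowest positions therefore holds.

## Appendix B. Proofs

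### B.1 Proof of Theorem 1

Fix a target $(U^*,V^*)$ as in Appendix A. Set
$$
G=\sqrt H,\qquad\varepsilon=\Gamma/G,\qquad\lambda=(\pi-p_-)/8,\qquad\psi(m)=G(\lambda m+4m^2).
$$
Here $\Gamma$ is a large constant. The constants implicit in $O(\cdot)$ below do not depend on $\Gamma$, once $H$ is large given $\Gamma$.

I construct a plan that enters each trade step with an upper atom $(m,x)$ and a lower atom $(1-m,x-G)$, where
$$
0<m\le\tfrac12+\tfrac1G,\qquad|x+\psi(m)|\le\varepsilon/2. \tag{3}
$$
Initially, $m=1/2$ and $x=-\psi(1/2)$.

**The trade step.** By Lemma 1, the upper atom can be assigned an admissible pair with $\beta=-L/(m\psi'(m))$. Assign the lower atom the pair $\big(1,\,L/((1-m)\psi'(m))\big)$. This pair is admissible because its second entry is $O(1/G)$, and it makes $\sum_i m_i\beta_i=0$. The new upper mass satisfies
$$
m'=m-L\xi/\psi'(m)>0,\qquad\psi(m')=\psi(m)-L\xi+O(1/G).
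$$
For any two-atom ledger, define the excesses
$$
e_+=\text{upper position}+\psi(\text{upper mass}),\qquad
e_-=\text{lower position}+G+\psi(\text{upper mass}).
$$
Positions are $O(G)$, so $x_i'/H=O(1/G)$. For large $\Gamma$, (2) and (3) imply that after the trade step
$$
e_+\le-\rho(L),\qquad e_-\le1-L.
$$
The atoms are now $G+O(1)$ apart.

**Restoring (3).** Suppose $L<1$. Lemma 1 gives $m\psi'(m)=O(1)$, so $m'=O(1/G)$. Spread the lower atom so that mass $4(1-L)/G$ joins the upper atom. The rest of the lower atom falls by at least $2(1-L)$. Since $\psi'\le2\lambda G$ in the relevant range, $\psi$ rises by at most
$$
8\lambda(1-L)\le\min\{\rho(L),1-L\}.
$$
Both excesses are now nonpositive. If $L=1$, they are already nonpositive.

Suppose next that $m'>1/2$, in which case $L=1$. Spread the upper atom so that mass $m'-1/2=O(1/G)$ joins the lower atom. The rest of the upper atom rises by at most $4G(m'-1/2)$. The value of $\psi$ falls by at least this much, so the excesses remain nonpositive.

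In every case the excesses are $O(1)$ and the upper mass is at most $1/2$. Spread each atom between $x_\dagger$ and its own position minus its excess. The surviving atoms are exactly $G$ apart. Each termination probability is $O(1/H)$, so the upper mass changes by a factor $1+O(1/H)$, and $\psi$ changes by $O(1/G)$. For large $\Gamma$, this restores (3).

**Payoffs.** Lemma 2 gives a two-state SSCE with $U\to U^*$ as $\delta\to1$. Let $\tau$ be its expected discounted frequency of trade. Since $u_a+p_a\le U^*+\pi$ for all $a$, and each trade has good-output probability $\pi$, we have $U\le\tau U^*$. Hence $\tau\to1$ and $V=\tau V^*\to V^*$.

The targets $(U^*,V^*)$ are dense in the Pareto frontier of each $\mathcal F_b$. These frontiers and the origin have convex hull $\mathcal F$, and permanent rejection attains the origin. Thus every vertex of $\mathcal F$ is a limit of two-state SSCE payoffs. A fixed interior point lies in the convex hull of these approximations for all high $\delta$. An initial public randomization attains it without adding states. ∎

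### B.2 Proof of Theorem 2

Fix a $K$-state communication equilibrium, and let $b^*$ be the Stackelberg trade. By Definition 1, the seller's optimal continuation payoff at the start of a period is a function $W(h,s)$ of the public history and the state. He attains it almost surely. I discard null sets of public histories throughout.

Define the *depth* of a state and the mean depth by
$$
d(h,s)=H(\overline U-W(h,s)),\qquad M(h)=\mathbf E[d(h,s)\mid h].
$$
Then $|d|\le CH$ and $M(h_0)=H(\overline U-U)$.

**Step 1: accounting.** By linear programming duality, there are $\gamma_b\ge0$ with $u_{ab}+\gamma_bv_{ab}\le\overline U_b$ for all $a$.

Let $\zeta_t$ be $\gamma_{b_t}$ times the buyer's realized payoff, and let $r_t=\overline U-u_{a_tb_t}-\gamma_{b_t}v_{a_tb_t}$. After a rejection, set $\zeta_t=0$ and $r_t=\overline U$. Then $r_t\ge0$, and $r_t\ge c$ unless the buyer chooses $b^*$. The variable $\zeta_t$ is public, and buyer optimality gives $\overline\zeta_t:=\mathbf E[\zeta_t\mid h_t]\ge0$. We have
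$$
d(h_t,s_t)=\mathbf E\Big[\sum_{j\ge0}\delta^j(r_{t+j}+\zeta_{t+j})\Bigm|h_t,s_t\Big],
\qquad
M(h_t)=\mathbf E\Big[\sum_{j\ge0}\delta^j(r_{t+j}+\overline\zeta_{t+j})\Bigm|h_t\Big]. \tag{4}
$$
Consequently,
$$
M\ge0,\qquad\Pr(b_t\ne b^*\mid h_t)\le CM(h_t),\qquad
\delta\mathbf E[M(h_{t+1})\mid h_t]\le M(h_t). \tag{5}
$$

Let $T$ be an integer, chosen in Step 4. Call a history at date $t\le T$ *quiet* if $M(h_t)\le H^{4t-8T-12}$. I will show that $h_0$ is not quiet.

For $1\le S\le T+1$, let $D(h,S)$ be the greatest depth among states with posterior probability at least $H^{-4S}$. At a quiet history, such a state has probability $m$ with $M(h)/m\le H^{-8}$. The other states contribute $O(H^{-3})$ to the nonnegative mean depth, so $D(h,S)\ge-1$.

**Step 2: likely states are shallow.** There is a constant $C_0$ such that, at every quiet history,
$$
D(h,S)\le C_0\sqrt{HS\log H}. \tag{6}
$$
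To see this, let $Z=\sum_j\delta^j(\zeta_{t+j}-\overline\zeta_{t+j})$. Its terms are public martingale differences. Hence $|Z|\le CH$, and the Azuma–Hoeffding inequality gives $\Pr(Z>x\mid h)\le e^{-cx^2/H}$ for $x\ge0$.

By (4), a state with probability $m$ and depth $d$ satisfies
$$
md\le mx+CHe^{-cx^2/H}+M(h).
$$
Taking $x$ to be a large multiple of $\sqrt{HS\log H}$ proves (6).

**Step 3: depth drifts upward.** There is $c_0>0$ with the following property. For each quiet $h$ before date $T$, there is a distribution $Q_h$ over quiet successors such that
$$
\mathbf E_{Q_h}[D(h',S+1)]\ge D(h,S)+c_0\qquad\text{for all }1\le S\le T. \tag{7}
$$

Let $Q^0$ be the law of $h'$ when the draw is uniform, the buyer chooses $b^*$, and the seller shirks. Let $P$ be the equilibrium law of $(h',s')$ given $h$. For a state $s$ with probability $m_s>0$, let $P^s$ be the law of $(h',s')$ when the state is $s$ and the seller shirks in the current period.

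Outputs have full support and the device does not see effort, so $m_sP^s\le CP$. By (5), the $h'$-marginal of $P^s$ is within $CM(h)/m_s$ of $Q^0$ in total variation.

By (5) and Markov's inequality, $h'$ is quiet with $P$-probability $1-O(H^{-4})$. Applying the two comparisons to a state with $m_s\ge1/K$ shows that the same is true under $Q^0$. Let $Q_h$ be $Q^0$ conditioned on quiet successors.

Now let $s$ attain $D(h,S)$. Under $P$, the next state has posterior below $H^{-4(S+1)}$ with probability at most $KH^{-4(S+1)}$. Under $P^s$, this probability is therefore $O(H^{-4})$. Since the seller may shirk once and then play optimally,
$$
D(h,S)\le\overline U-w_{b^*}+\delta\,\mathbf E_{Q_h}[D(h',S+1)]+O(H^{-3}).
$$
We have $w_{b^*}>\overline U$ because $v_{0b^*}<0$. Together with $D\ge-1$, this gives (7).

**Step 4: occupying several scales.** Put $n_0=\lceil3\log_2H\rceil$, $\Delta_0=1$, and $\tau_0=0$. For $j=1,\dots,K$, define
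$$
S_j=\lceil4\Delta_{j-1}/c_0\rceil+n_0\tau_{j-1},\qquad
\Delta_j=C_0\sqrt{H(S_j+1)\log H},\qquad
\tau_j=S_j\lceil\Delta_j/\Delta_{j-1}\rceil .
$$
Set $T=S_K$. By induction, up to constants and powers of $\log H$, both $\Delta_j$ and $\tau_j$ equal $H^{1-2^{-j}}$, and $S_j$ equals $H^{1-2^{1-j}}$.

Say that *scale $j$ is occupied* if a state with positive probability has depth in $(\Delta_{j-1},\Delta_j]$. Below, a *submartingale* is a bounded function on quiet histories with $\mathbf E_{Q_h}Y(h')\ge Y(h)$.

**Lemma 3.** *Let $0\le j<K$, and let $h$ be quiet with date at most $T-\tau_j$. Let $Y$ be a submartingale over the next $\tau_j$ periods, with $Y(h)=Y_0>0$. Within $\tau_j$ periods there is a quiet continuation at which either (a) $Y\ge2Y_0$, or (b) $Y>0$ and scales $1,\dots,j$ are all occupied.*

**Proof.** For $j=0$, take $h$ itself. Suppose the claim holds for $j-1$, and put $\omega=Y_0/\Delta_j$. I build the continuation in rounds of at most $S_j$ periods.

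A round starts at a history where $Y=Y_1\in[Y_0,2Y_0)$. At a history $n$ periods into the round, write $D=D(\cdot,1+n)$ and
$$
\widetilde Y=Y-Y_1+\omega(D-2\Delta_{j-1}).
$$
By (6), $D\le\Delta_j$ throughout the round, so $\omega D\le Y_0$. By (7), $\widetilde Y$ is a submartingale with drift at least $c_0\omega$. It starts at no less than $-3\omega\Delta_{j-1}$.

For $\lceil4\Delta_{j-1}/c_0\rceil$ periods, choose a successor at which $\widetilde Y$ is at least its expectation. This gives $\widetilde Y\ge\omega$. Then apply the induction hypothesis to $\widetilde Y$ up to $n_0$ times, stopping if (b) occurs.

If every application gives (a), then $\widetilde Y\ge H^3\omega\ge2Y_0$. Hence $Y\ge2Y_0$, and we are done. Otherwise we reach a history where $\widetilde Y>0$ and scales $1,\dots,j-1$ are occupied. There are two cases.

- If $D>\Delta_{j-1}$, scale $j$ is also occupied and $Y>Y_1-\omega D\ge0$. This is (b).
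- If $D\le\Delta_{j-1}$, then $Y>Y_1+\omega\Delta_{j-1}$. Stop if $Y\ge2Y_0$, and otherwise start another round.

Each round ending in the second case raises $Y$ by more than $Y_0\Delta_{j-1}/\Delta_j$. At most $\lceil\Delta_j/\Delta_{j-1}\rceil$ rounds are needed. ∎

**Step 5: counting states.** Suppose $h_0$ is quiet, and let $Y(h_t)=D(h_t,1+t)-\Delta_{K-1}$. By (7), some quiet history at date $\lceil4\Delta_{K-1}/c_0\rceil$ has $Y\ge1$.

From there, apply Lemma 3 with $j=K-1$ up to $n_0$ times. Since $Y\le CH$, it cannot double every time. By date $T$ we therefore reach a quiet history at which scales $1,\dots,K-1$ are occupied and another state has depth above $\Delta_{K-1}$. All $K$ states then have depth above one. This contradicts $M<1$.

Hence $H(\overline U-U)>H^{-8T-12}$. Since $T\le H^{1-2^{1-K}}(\log H)^C$, the theorem follows. ∎

### B.3 Proof of Theorem 3

Use Appendix A with the given Stackelberg trade, efforts $0$ and $1$, and the probability $\pi$ at which the buyer breaks even. Then $(U^*,V^*)=(\overline U,0)$. Only shirking is optimal when $L<1$, so every admissible pair satisfies
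$$
\rho(L)=(1-L)(\pi-p_0)=-(1-L)\sigma^2\beta. \tag{8}
$$

**Parameters.** It suffices to consider $\eta<1/10$. Set $J=K-4$, $G=H^{1/2-\eta}$, $\mu_0=H^{-\eta}$, and $\kappa=\overline\beta/2$. Define
$$
\phi(q)=\kappa^{-1}\log(1+e^{\kappa q}),\qquad\psi(\mu)=8G\log(1+\mu/\mu_0).
$$
Direct calculation gives
$$
\phi(q)-\phi(-q)=q,\qquad
0<\phi'(q)\le\kappa\phi(q)\le e^{\kappa q},\qquad
c\,\phi(-|q|)\le\phi''(q)\le\kappa\phi'(q). \tag{9}
$$
For $i\ge1$, let $R_i=\lceil H^{2^{-i-1}}\rceil$ and $N_i=R_1\cdots R_i$, with $N_0=1$. For $0\le i\le J$, put
$$
A_i=2^{-i-2}G,\quad D_i=4^{i+1}N_iG,\quad\nu_i=2D_i/H,\quad\alpha_i=C_1\nu_i,\quad E_i=\kappa N_iA_i/4,
$$
where $C_1$ is a large constant. Both $D_i$ and $E_i$ are of order $H^{1-2^{-i-1}-\eta}$. For $i\ge1$,
$$
\alpha_i\to0,\qquad\alpha_iA_i/\log H\to\infty,\qquad\alpha_iD_i=o(E_{i-1}). \tag{10}
$$
Take $\varepsilon=H^2e^{-E_J}$. Call a quantity *negligible* if it is $O(e^{-cG})$.

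**The ledger.** I show by induction on time that the plan enters every trade step with mean position zero and with the following atoms.

- **(I1)** Three *rungs* at $z-G$, $z$, and $z+G$. The low and high rungs have masses $\phi(q)/G$ and $\phi(-q)/G$, where $|q|\le2G/3+1$.
- **(I2)** A *reserve* $(\mu,\overline x)$ with $\mu>0$, $\overline x\ge3G$, and $\overline x+\psi(\mu)\le10G$.
- **(I3)** At most one *debtor* at each level $i=1,\dots,J$. A debtor at position $x$ has *debt* $G-x$. At level $i$, its debt lies in $(0,D_i]$ and its mass is negligible.

There are at most $K$ atoms. These conditions imply that $\mu\le2\mu_0$, that the middle rung has mass at least $1/4$, and that $z=q+o(G)$. Initially, $q=0$, $(\mu,\overline x)=(\mu_0,3G)$, there are no debtors, and $z$ makes the mean zero.

A debtor at level $i$ has a public *clock* $r$, set to zero when it enters that level. Each trade step adds $\xi-\nu_i$ to $r$. If then $r\le-A_i$, the clock records a *down tick*. If $r\ge A_i$, it records an *up tick*. After either tick it resets to zero. Define
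$$
f_i(r)=e^{\alpha_ir}\phi(r)/\phi(0).
$$

**The trade step.** Give the reserve an admissible pair with $\beta=-L/(\mu\psi'(\mu))$. All other atoms have $L=1$. A debtor has $\beta=f_i'(r)/f_i(r)$. The low and high rungs have, respectively,
$$
\beta=\theta\,\frac{\phi'(q)}{\phi(q)}\qquad\text{and}\qquad\beta=-\theta\,\frac{\phi'(-q)}{\phi(-q)},
$$
with $\theta$ chosen next. The middle rung's $\beta$ makes $\sum_im_i\beta_i=0$.

Since $\xi$ takes two values, $\delta\sum_im_i'x_i'$ is affine in $\xi$. By (2) and (8), its expectation is
$$
-\varepsilon+\sum_im_i\big(\sigma^2\beta_iL_i-\rho(L_i)\big)=-\varepsilon .
$$
Only the reserve can have $L\ne1$, so its slope is
$$
1+\sum_im_i\beta_i(x_i-z)+O(\mu_0)=1-\theta+O(\mu_0).
$$
Here I use $\phi'(q)+\phi'(-q)=1$, and the error does not depend on $\theta$.

Choose $\theta=1+O(\mu_0)$ to make the slope zero. The new mean is then $-\varepsilon/\delta$ after either output. The middle rung has $\beta=O(1/G)$, and the outer rungs and debtors have $|\beta|\le\kappa+o(1)$. All pairs are therefore admissible.

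Write $\widetilde q=q+\theta\xi$. The new outer masses differ by $\widetilde q/G$. By convexity, they are at most $\phi(\widetilde q)/G$ and $\phi(-\widetilde q)/G$.

**Adjustments.** To *dissolve* an atom is to spread it between the middle rung and the reserve. Before the next trade step, do the following in order.

1. Dissolve every debtor with debt below one. If $\widetilde q>2G/3$, dissolve the high rung and add an empty rung at the bottom. If $\widetilde q<-2G/3$, treat the low rung as a debtor departing from level $0$, and add an empty rung at the top. In either case, keep the rungs equally spaced and rename them low, middle, and high. Call this a *shift*.

2. Process departures from levels $i=J,J-1,\dots,0$. For $i\ge1$, a debtor departs once its clock has recorded $N_i$ down ticks. A debtor departing from level $J$ is spread between $x_\dagger$ and the reserve. Any other departing debtor enters level $i+1$.

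   If that level is occupied, hold a lottery, writing $R=R_{i+1}$. With probability $1/R$, multiply the newcomer's debt by $R$ and set the incumbent's to zero. Otherwise, multiply the incumbent's debt by $R/(R-1)$ and set the newcomer's to zero. Subtract the resulting change in the ledger's mean from every position. This change is negligible and has expectation zero, so the operation is a lottery. Dissolve the atom whose debt was canceled.

3. Restore mean zero by spreading every atom between $x_\dagger$ and a higher position, with a common termination probability.

4. Restore the spacing $G$ by lowering the middle and high rungs, spreading each between its new position and the reserve.

5. If $\overline x<3G$, raise the reserve to $3G$ by spreading it between $3G$ and the middle rung.

6. Define the new $q$ as $G$ times the low mass minus $G$ times the high mass. Spread equal masses from the middle rung to the outer rungs until their masses are $\phi(q)/G$ and $\phi(-q)/G$.

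I show below that a debtor departs from level $J$ with mass at most $e^{-E_J}=\varepsilon/H^2$. The mean before adjustment 3 therefore lies in $[-3\varepsilon,0]$. That adjustment is feasible, leaves masses unchanged, and moves positions negligibly.

The spacing before adjustment 4 lies in $[G,G+2G/H]$, and the reserve is at least $G$ above the high rung. That adjustment therefore moves a fraction $O(1/H)$ of each affected rung to the reserve.

**The rungs.** To establish (I1), I must check that adjustment 6 adds a nonnegative mass. By the first identity in (9), it is enough to check one outer rung.

After a shift, one outer rung is empty and $|q|=G/3+o(G)$, so the claim is immediate. Without a shift, Taylor's theorem and (9) show that the lighter outer rung leaves the trade step with mass at most $(1-c)\phi(-|\widetilde q|)/G$. Adjustments 1–5 multiply the outer masses by factors $1+O(1/H)$, so $q=\widetilde q+o(1)$. Since $\log\phi$ is Lipschitz, this rung is still below its required mass.

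In both cases the added mass is $O(1/G)$, which the middle rung can supply.

**The reserve.** In the trade step, $\psi(\mu)$ changes by
$$
8G\log\Big(1-\frac{L\xi}{8G}\Big)\le-L\xi-cL^2/G.
$$
By (2) and (8), the quantity $\overline x+\psi(\mu)$ therefore changes by at most
$$
-(1-L)(\pi-p_0)-cL^2/G+O(G/H)\le-c'/G
$$
for some constant $c'>0$. Adjustments 1–4 add mass $O(1/H)$ to the reserve and move it negligibly. They raise $\overline x+\psi(\mu)$ by $O(G/(\mu_0H))=O(H^{-\eta}/G)$, so it remains below $10G$.

View adjustment 5 as raising $\overline x$ continuously while holding $\mu(\overline x-z)$ fixed. As long as $\mu\ge\mu_0$, the derivative of $\overline x+\psi(\mu)$ is
$$
1-\frac{\mu\psi'(\mu)}{\overline x-z}\le0,
$$
because $\mu\psi'(\mu)\ge4G\ge\overline x-z$. If the final mass is below $\mu_0$, the final value is at most $3G+8G\log2<10G$. This proves (I2).

**The debtors.** I prove (I3), together with the claim that a debtor departs from level $i$ with debt at most $D_i$ and mass at most $e^{-E_i}$. For $i=0$, the debt is at most $3G$ and the mass is at most $\phi(-2G/3)/G$, so the claim holds. Fix $i\ge1$ and assume it for $i-1$.

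Two observations follow from (2) and the bounds on positions. Apart from lotteries that rescale its debt, a level-$i$ debtor's position changes by at least $\xi-\nu_i$ per period. Between shifts, $z$ changes by at least $\xi-\nu_0$ per period.

*Number of lotteries.* Between successive arrivals at level $i$, there are $N_{i-1}$ disjoint time intervals on each of which
$$
\sum(\xi-\nu_{i-1})\le-A_{i-1}. \tag{11}
$$
For $i=1$, this holds because $z$ has fallen by at least $G/3-o(G)$ since the last shift. For $i\ge2$, the arriving debtor entered level $i-1$ no earlier than the previous departure from that level, and it has since recorded $N_{i-1}$ down ticks.

We have $\nu_i\ge\nu_{i-1}$ and $A_{i-1}=2A_i$, and up ticks only lower a clock. The incumbent at level $i$ therefore records a down tick in each interval satisfying (11). It departs after $N_i=R_iN_{i-1}$ down ticks, and higher levels are processed first. Thus it faces at most $R_i-1$ lotteries as an incumbent.

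*Debt.* Over an interval containing $n$ down ticks,
$$
\sum(\xi-\nu_i)\ge-(n+2)(A_i+1).
$$
The debtor's stay consists of at most $R_i$ intervals separated by lotteries. The net increases in its debt over these intervals total at most $(N_i+2R_i)(A_i+1)\le N_iG$.

An entry lottery multiplies its debt by $R_i$. Later lotteries multiply it by at most $(R_i/(R_i-1))^{R_i-1}\le e$ altogether. Its debt is therefore always at most
$$
e(R_iD_{i-1}+N_iG)=e(4^i+1)N_iG<D_i .
$$

*Mass.* Suppress the index $i$. By (9), $\alpha f'\le f''\le(2\alpha+\kappa)f'$. In particular, $f'$ varies by a bounded factor over intervals of length two. Since $c\le|\xi-\nu|\le1$, Taylor's theorem gives, for large $C_1$,
$$
f(r+\xi-\nu)\ge f(r)+f'(r)(\xi-\nu+c\alpha)\ge f(r)(1+\beta\xi+\alpha\nu).
$$
The term $\alpha\nu$ covers the negligible rescaling of masses after terminations. Since the last reset of the clock, the debtor's mass has therefore been multiplied by at most $f(r)$.

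By (9) and (10), this factor is at most $e^{-\kappa A/2}$ at a down tick, and at most $e^{3\alpha A}$ at all times.

Let $n_+$ and $n_-$ count the up and down ticks since entry. The debt starts at no more than $D$ and never falls below $-2$. Later lotteries add at most $D$ to it in total, since there are at most $R-1$ of them and each adds at most $D/(R-1)$. Hence $\sum(\xi-\nu)\le2D+2$, which gives $An_+\le2An_-+3D$. It follows that
$$
\log\frac{\text{current mass}}{\text{mass at entry}}
\le3\alpha A(n_++1)-\frac{\kappa A}{2}n_-
\le12\alpha D-\frac{\kappa A}{4}n_- .
$$
The mass at entry is at most $e^{-E_{i-1}}$. By (10), the current mass is at most
$$
\exp\!\big(-E_{i-1}/2-\kappa A_in_-/4\big).
$$
This is always negligible. At departure $n_-=N_i$, so it is at most $e^{-E_i}$. The induction is complete.

**Payoffs.** The plan has at most $K$ atoms after each trade step, bounded positions, and initial mean zero. Lemma 2 gives a $K$-state SSCE with seller payoff $\overline U-\varepsilon$ in the rescaled units. Since $J=K-4$,
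$$
\ell_K(\delta)\le CH^2\exp\!\big(-cH^{1-2^{3-K}-\eta}\big).
$$
Applying this bound with $\eta/2$ in place of $\eta$ proves the theorem. ∎
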